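# Prompts Fade, Weights Stay

Claude

*Autonomous unpublished manuscript*

### What Text Determines in a Transformer, and Why No Prefix Can Be Merged

**Abstract.** A language model can be adapted by changing its weights or by placing a prefix in its attention cache. We prove that for almost every LLaMA-style decoder, of any depth, neither can replace the other. Give such a decoder any prefix, and compare it with any decoder of the same shape carrying any prefix. Let $D_n$ be the largest gap between their next-token logits on texts of $n$ tokens. Only three things can happen. If the weights differ by more than a known symmetry, $D_n$ stays above a positive constant that no prefix can lower. If the weights agree and the prefixes first differ in layer $\ell$ of $L$, then $D_n$ decays at the sharp rate $(\log n)^{L-\ell}/n$. Otherwise $D_n=0$. So predictions on text over a finite vocabulary determine the weights and the prefix separately, even when known only up to $o(1/n)$. No prefix, soft prompt or hard prompt can be merged exactly into the weights. We also show that prompt tuning is strictly weaker than prefix tuning in decoders and incomparable with it in encoders. This settles, for rotary transformers, a problem of Li, Sha, Yang and Shi.

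## 0. Thesis

> *Make the text long enough, and only the weights are left to answer.*

Fine-tuning methods come in two kinds. LoRA and its relatives move the weights. Prompts and prefixes [4, 5] keep the weights and add key–value pairs to attention. Can one kind be converted into the other?

Li, Sha, Yang and Shi [1] prove that a prefix cannot be folded into the head it enters. They ask whether the rest of the network can compensate, and how soft prompts compare with prefixes (their Problem 7). To exclude a merge one must exclude every setting of every weight, so one must know what a language model reveals about its weights. Konda [2] answered that question for exact agreement on arbitrary input vectors, by sending their norm to infinity. Tokens from a finite vocabulary cannot be scaled or perturbed.

We use length in place of norm. On a long text the rotary phases equidistribute on a torus, and the frequency of each token at each phase becomes a continuous input. We modulate these frequencies slightly and record the response. A path through one attention head contributes a pure exponential, whose exponent is that head's query–key product. A path through two or more heads contributes a convolution, which grows more slowly in the complex domain. The exponentials can therefore be separated from everything else, and they expose every head at every depth. A prefix does not survive this limit, and is read from the first correction to it.

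### Contributions

1. **A trichotomy** (Theorem I.4). Two prompted models differ by a constant, by a power of $\log n$ over $n$, or not at all. Only the first set of weights must be generic. The second set and both prefixes are arbitrary.
2. **Long texts determine the weights** (Theorem III.3). Asymptotic agreement suffices, and the feed-forward sublayers may be arbitrary analytic maps.
3. **The correction term determines the prefix** (Theorem III.4).
4. **Merging is decided for the whole network** (Exposé IV). This covers all three parts of Problem 7 of [1], as well as analytic feed-forward adapters.

### How to read this paper

Exposé I states the main theorem. Exposé II builds the long-text limit, and Exposé III recovers weights and prefixes. Exposé IV draws the consequences, and Exposé V lists the limits. Appendix A quotes three external results. All proofs are in Appendix B.

Products, quotients and conjugates of vectors in $\mathbb C^p$ are taken coordinatewise. "Analytic" means real-analytic, and arithmetic is exact.

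## I. Decoders, prefixes and their gauge

**Definition I.1 (decoder).** A *shape* consists of a finite vocabulary $\mathcal V$, a depth $L$, rotary frequencies $\phi_1>\dots>\phi_p>0$, a constant $\varepsilon>0$, and $H$ heads per layer, split into $G$ key–value groups of equal size. The width is $d=2pH$. Head $h$ lies in layer $\ell(h)$ and group $\kappa(h)$, and each group belongs to one layer. We assume throughout:

- $|\mathcal V|\ge 2d+2$;
- an integer combination of the $\phi_j$ lies in $2\pi\mathbb Z$ only if it is zero.

A *decoder* $\theta$ of this shape consists of:

- embeddings $e_a\in\mathbb R^d$ for $a\in\mathcal V$;
- real-linear maps $Q_h,K_\kappa:\mathbb R^d\to\mathbb C^p$, $V_\kappa:\mathbb R^d\to\mathbb R^{2p}$ and $O_h:\mathbb R^{2p}\to\mathbb R^d$;
- analytic feed-forward maps $f_\ell:\mathbb R^d\to\mathbb R^d$;
- an unembedding $U:\mathbb R^d\to\mathbb R^{\mathcal V}$ whose columns sum to zero.

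We write $K_h=K_{\kappa(h)}$ and $V_h=V_{\kappa(h)}$.

The second assumption holds whenever the frequencies are algebraic, as in standard RoPE [6]. The shapes of Llama 2 and Llama 3 satisfy both. Norm gains and constant scales are folded into the weights. Centring $U$ changes no probability and makes the logits a function of the probabilities.

Put $\zeta=(e^{i\phi_j})_j$, and let $\mathbb T$ be the closure of $\{\zeta^t:t\ge1\}$, a compact group with Haar probability measure $dz$. Put

$$N(x)=\frac{x}{\sqrt{\varepsilon+|x|^2}},\qquad B_\ell(x)=x+f_\ell(N(x)),\qquad E_\gamma(z)=\exp\Big(\operatorname{Re}\sum_j\gamma_jz_j\Big)\quad(\gamma\in\mathbb C^p).$$

The normalisation $N$ is an analytic diffeomorphism onto the open unit ball.

**Definition I.2 (prefix; language model).** A *prefix* $P$ gives each group $\kappa$ a finite, possibly empty, list $P_\kappa$ of pairs $(k,v)\in\mathbb C^p\times\mathbb R^{2p}$. On a text $w=w_1\cdots w_n$, start from $x^1_t=e_{w_t}$. In layer $\ell$ put $y_t^\ell=N(x^\ell_t)$, $q_{h,t}=Q_hy_t^\ell$, $k_{h,t}=K_hy_t^\ell$, $v_{h,t}=V_hy_t^\ell$, and

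$$A_{h,t}=\frac{\sum_{u\le t}E_{q_{h,t}\bar k_{h,u}}(\zeta^{t-u})\,v_{h,u}+\sum_{(k,v)\in P_{\kappa(h)}}E_{q_{h,t}\bar k}(\zeta^t)\,v}{\sum_{u\le t}E_{q_{h,t}\bar k_{h,u}}(\zeta^{t-u})+\sum_{(k,v)\in P_{\kappa(h)}}E_{q_{h,t}\bar k}(\zeta^t)}.\tag{1}$$

Then put

$$o^\ell_t=\sum_{\ell(h)=\ell}O_hA_{h,t},\qquad \tilde x^\ell_t=x^\ell_t+o^\ell_t,\qquad x_t^{\ell+1}=B_\ell(\tilde x_t^\ell).$$

The next-token logits are $F_{\theta,P}(w)=UN(x_n^{L+1})$.

A hard or soft prompt at positions $1-m,\dots,0$ acts as a prefix, its *cache*, with pairs $(k_{h,u}\zeta^u,v_{h,u})$. So does a start token or a chat template.

**Definition I.3 (gauge; agreement of prefixes).** The *gauge* is generated by four transformations, each of which preserves $F$:

- a matrix $R\in\mathrm O(d)$, which multiplies $e_a,O_h$ by $R$ on the left, multiplies $Q_h,K_\kappa,V_\kappa,U$ by $R^{-1}$ on the right, and sends $f_\ell$ to $Rf_\ell R^{-1}$;
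- a vector $\lambda\in(\mathbb C^\times)^p$, which multiplies the queries of one group by $\lambda$ and its keys by $\bar\lambda^{-1}$;
- a matrix $C\in\mathrm{GL}_{2p}$, which multiplies the values of one group by $C$ and sends each of its $O_h$ to $O_hC^{-1}$;
- a permutation of the heads of one layer that respects the groups.

Prefix keys and values are transformed with the others.

Let $\#_\kappa(k)$ be the number of pairs in $P_\kappa$ with key $k$, and $s_\kappa(k)$ the sum of their values. Formula (1) sees a prefix only through these data. Two prefixes *agree in layer $\ell$* if the data coincide for all groups of that layer. When the keys are distinct, this is equality up to order.

The main theorem assumes that one decoder is *regular*. This is an explicit list of non-degeneracy conditions (Definition III.1), which almost every decoder satisfies (Proposition III.2).

**Theorem I.4 (trichotomy).** *Let $\theta$ be regular, let $\theta'$ be any decoder of the same shape, and let $P,P'$ be any prefixes. Put*

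$$D_n=\max_{w\in\mathcal V^n}\big|F_{\theta,P}(w)-F_{\theta',P'}(w)\big|.$$

*(a) If $\theta'$ is not gauge equivalent to $\theta$, then $\liminf_n D_n\ge D_*$, where $D_*>0$ depends only on $\theta$ and $\theta'$.*

*Otherwise, apply a gauge transformation to $(\theta',P')$ so that $\theta'=\theta$.*

*(b) If $\ell$ is the lowest layer in which $P$ and $P'$ do not agree, then*

$$0<\limsup_{n\to\infty}\frac{n\,D_n}{(\log n)^{L-\ell}}<\infty .$$

*(c) If they agree in every layer, then $D_n=0$ for all $n$.*

Centred logits are bounded independently of the text and the prefix. So the same statements hold for the total variation distance between next-token distributions.

> **What this explains.** Weights and prefixes act at different scales in the length of the text. A prompt enters in the first layer, so its influence $n$ tokens later is of order $(\log n)^{L-1}/n$. Each layer slows the fading by one logarithm. A change of weights does not fade.

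## II. Long texts: reading the heads

**Definition II.1 (the long-text limit).** A *profile* is a continuous map $\mu$ from $\mathbb T$ to the probability simplex on $\mathcal V$. An infinite text *follows* $\mu$ if the empirical measure of $(w_t,\zeta^t)_{t\le n}$ converges weakly to $\mu_c(z)\,dz$.

Run the recursion of Definition I.2 on pairs $(a,z)\in\mathcal V\times\mathbb T$ in place of positions. Start from $x^1(a,z)=e_a$ and replace (1) by

$$A_h(a,z)=\frac{\sum_c\int E_{q_h(a,z)\overline{k_h(c,z')}}(z/z')\,v_h(c,z')\,\mu_c(z')\,dz'}{\sum_c\int E_{q_h(a,z)\overline{k_h(c,z')}}(z/z')\,\mu_c(z')\,dz'}.\tag{2}$$

Call the resulting logits $F^\infty_\theta(a,z;\mu)$.

**Lemma II.2 (the limit forgets the prefix).** *Every profile is followed by some text. If $w$ follows $\mu$, then for every prefix and every token $a$, the states at the last position of $w_1\cdots w_{n-1}a$ are $x^\ell(a,\zeta^n)+o(1)$.*

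For a constant profile $\mu\equiv\rho$, nothing depends on $z$, by invariance of Haar measure. We then write $x_a^\ell$, $y_a^\ell$, $o_a^\ell$, $\tilde x_a^\ell$, $q_h(a)$, $k_h(a)$, $v_h(a)$, $A_h(a)$, and

$$\gamma_h(a,c)=q_h(a)\overline{k_h(c)},\qquad Z_h(a)=\sum_c\rho_c\int E_{\gamma_h(a,c)}\,dz.$$

Let $J_a^\ell$ be the derivative of the logits of $a$ with respect to its own state $\tilde x_a^\ell$, with all keys and values held fixed. All these quantities are analytic in $\rho$.

Let $\mathcal E$ be the span of the functions $\chi E_\gamma$, where $\chi$ is a character of $\mathbb T$. Let $\mathcal S$ be the span of the convolutions of two or more members of $\mathcal E$.

**Lemma II.3 (convolutions cannot imitate an exponential).** *Let $g=\sum_\gamma c_\gamma E_\gamma$ be a finite sum over distinct $\gamma\in\mathbb C^p$.*

*(a) If $g=0$, every $c_\gamma$ vanishes.*

*(b) If $g\in\mathcal S$, then $c_\gamma=0$ whenever $\gamma_1\ne0$.*

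**Proposition II.4 (linear response).** *Let $\rho$ be interior to the simplex, let $\nu\in\mathbb R^{\mathcal V}$ have sum zero, and fix $a$. There is a unique continuous kernel $\mathcal K$ such that*

$$\tfrac{d}{d\epsilon}\big|_{\epsilon=0}F^\infty_\theta(a,\cdot\,;\rho+\epsilon\varphi\nu)=\mathcal K*\varphi$$

*for every continuous $\varphi:\mathbb T\to\mathbb R$. In each coordinate, modulo $\mathcal S$,*

$$\mathcal K\equiv\sum_h\sum_c\nu_c\,W_h(a,c)\,E_{\gamma_h(a,c)},\qquad W_h(a,c)=\frac{J_a^{\ell(h)}O_h\big(v_h(c)-A_h(a)\big)}{Z_h(a)}.\tag{3}$$

*The sum runs over the heads of all layers.*

> **What this explains.** By Lemma II.3, the output determines the exponents and amplitudes in (3). These are internal activations, and depth does not hide them. They arrive without labels, so it remains to sort them into heads and layers.

## III. Recovering weights and prefixes

**Definition III.1 (regular decoder).** A decoder is *regular* if (R1)–(R5) hold at some interior constant profile $\rho$, and (P1)–(P2) hold.

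- **(R1) Ranks.** In each layer, the stacked query map $Q:\mathbb R^d\to\mathbb C^{pH}$ and the joined output map $\mathbb R^{2pH}\to\mathbb R^d$ are invertible. The stacked value map $V^\ell:\mathbb R^d\to\mathbb R^{2pG}$ is onto, and $f_\ell$ is not constant on the unit sphere. Let $K=(K_h)_h$ be stacked by head. Each diagonal entry of $KQ^{-1}$ is a real-linear map $z\mapsto\beta^+z+\beta^-\bar z$ of $\mathbb C$, and we require $\beta^-\ne0$.
- **(R2) Visibility.** Every $J_a^\ell$ is injective. For each $\ell\le L+1$ the points $y_c^\ell$ affinely span $\mathbb R^d$. No coordinate of any $q_h(a)$ or $k_h(a)$ vanishes, and always $v_h(c)\ne A_h(a)$. For each $a$, the vectors $\gamma_h(a,c)$ are distinct as $(h,c)$ varies.
- **(R3) Heads.** For $a\ne a'$ and $c\ne c'$, the equality $\gamma_{h_1}(a,c)\gamma_{h_2}(a',c')=\gamma_{h_3}(a,c')\gamma_{h_4}(a',c)$ holds only if $h_1=h_3$, $h_2=h_4$ and these heads lie in one group.
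- **(R4) Layers.** For each token $a$ choose a list $\tau_a$ of $H$ distinct heads. Unless all the lists are the same enumeration of one layer, the vectors $\big(q_{\tau_a(i)}(a),k_{\tau_a(i)}(a)\big)_{i\le H}$, $a\in\mathcal V$, span a real space of dimension greater than $d$.
- **(R5) Order.** Put $r_1=d$ and $r_\ell=2d$ for $\ell\ge2$. For every $a$ and $\ell\le L$, the differential of $(x_a^\ell,o_a^\ell)$ in $\rho$ has rank $r_\ell$. That of $(x_a^\ell,o_a^\ell,x_a^i)$ has larger rank for $\ell+2\le i\le L+1$.

The last two conditions concern the one-token text $b$ with no prefix, for every $b$. Its states are those of $b$ under the profile concentrated at $b$, and we drop $b$ from the notation. Put $V^{L+1}=U$, and let $\mathsf L_\ell$ be the derivative of $V^{\ell+1}\circ N\circ B_\ell$ at $\tilde x^\ell$.

- **(P1)** In each layer and for each $j$, the moduli $|q_{h,j}|$ are nonzero and distinct. For each group, different tokens $b$ give different values $v_\kappa$.
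- **(P2)** The map $(\omega_\kappa)_\kappa\mapsto\mathsf L_\ell\sum_{\ell(h)=\ell}c_hO_h\omega_{\kappa(h)}$ is injective on $\mathbb C^{2pG}$ in three cases: (i) $(c_h)$ is the indicator of a set with one head from each group; (ii) $c_h=1/Z_h$; (iii) $c_h=\widehat{E_{\gamma_h}}(\chi)/Z_h$, for any character $\chi$.

Call a family of feed-forward maps *standard* if it depends analytically on finitely many real parameters, is closed under scalar multiples, and contains a map that is not constant on the unit sphere. SwiGLU, GeGLU and GELU networks of any positive width are standard.

**Proposition III.2 (regularity is generic).** *With feed-forward maps from a standard family, Lebesgue-almost every decoder is regular. If an analytic family of decoders over a connected manifold has one regular member, then almost every member is regular.*

**Theorem III.3 (long texts determine the weights).** *Let $\theta$ satisfy (R1)–(R5), and let $\theta'$ be any decoder of the same shape. If $F^\infty_{\theta'}=F^\infty_\theta$, then $\theta'$ is gauge equivalent to $\theta$.*

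**Theorem III.4 (the fading law).** *Let $\theta$ satisfy (P1)–(P2), and let $\ell$ be the lowest layer in which $P$ and $P'$ do not agree. Uniformly over texts $w$ of length $n$,*

$$F_{\theta,P}(w)-F_{\theta,P'}(w)=O\big((\log n)^{L-\ell}/n\big).$$

*Moreover, there are a token $b$ and a nonzero continuous $g:\mathbb T\to\mathbb R^{\mathcal V}$ such that, on the text of $n$ copies of $b$,*

$$F_{\theta,P}(b^n)-F_{\theta,P'}(b^n)=\frac{(\log n)^{L-\ell}}{(L-\ell)!\;n}\big(g(\zeta^n)+o(1)\big).$$

## IV. Merging in the whole network

Following [1, Definition VI.1], an adapted model is *mergeable* if some weights of the original architecture compute the same function.

**Corollary IV.1 (prefixes and weights are not interchangeable).** *Let $\theta$ be regular.*

*(a) If $F_{\theta',P'}=F_{\theta,P}$, then $P'$ has as many pairs as $P$ in every layer. So no nonempty prefix, soft prompt or hard prompt is mergeable, and no change of weights can shorten one. This remains true when both models also read a start token or a fixed template.*

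*(b) If $\theta'$ is not gauge equivalent to $\theta$, then $\inf_P\sup_w|F_{\theta,P}(w)-F_{\theta',\varnothing}(w)|>0$, where $P$ ranges over prefixes of all lengths.*

**Corollary IV.2 (prompts against prefixes: decoders).** *Let $\theta$ be regular and $m\ge1$. A soft prompt computes the same function as a prefix if and only if its cache agrees with the prefix in every layer. Some prefix with $m$ pairs per group is reproduced by no soft prompt of any length. If $2GL>H$, almost every such prefix has this property.*

**Proposition IV.3 (prompts against prefixes: encoders).** *Remove the causal mask, so that every position, prompt positions included, attends to all positions. Let $L\ge2$, with feed-forward maps from a standard family. For almost every $\theta$ the two methods are incomparable. Almost every soft prompt of each positive length is reproduced by no prefix, and some prefix is reproduced by no soft prompt.*

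**Corollary IV.4 (local obstructions are global).**

*(a) Let $\mathcal F$ be the feed-forward class of the base model, closed under orthogonal conjugation. Let an adapter replace each $f_\ell$ by an analytic map $\tilde f_\ell$, giving a regular decoder. Then the adapter is mergeable if and only if every $\tilde f_\ell$ lies in $\mathcal F$.*

*(b) Let $M,M'$ be weight-space methods that start at a regular decoder and change only query and value matrices. Let $M$ be analytic, with a connected parameter space. If $M'$ reaches every language model that $M$ reaches, then $\operatorname{Im}M\subseteq\overline{\operatorname{Im}M'}$.*

> **What this explains.** A SwiGLU map has zero derivative at the origin. By (a), a parallel adapter with nonzero derivative there cannot be absorbed anywhere in a SwiGLU network, provided the adapted decoder is regular. Part (b) covers LoRA's usual targets. For them, a failure of image inclusion up to closure, as tested in [1], is a difference between language models.

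**Corollary IV.5 (a bounded context suffices).** *Fix a shape, a SwiGLU width and a bound on prefix lengths. There is $n_0$ such that two prompted decoders that agree on all texts of length at most $n_0$ agree on all texts. In particular, Corollary IV.1(a) needs only these texts.*

## V. What is not claimed, and what is open

The constants $D_*$ and $n_0$ are not effective, and the asymptotic regime may begin far beyond a deployed context window. The results do not prevent a good approximate merge on typical texts. We give no efficient recovery algorithm, and we have not checked regularity on a released checkpoint.

Attention biases, query–key normalisation, sliding windows and absolute positions are not covered. The second decoder may have feed-forward sublayers of any width, but its depth and head layout are those of the first.

Two problems remain open.

1. **Effective bounds.** Bound $n_0$ polynomially in the size of the model, and bound $D_*$ below by a distance between gauge orbits.
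2. **Larger competitors.** Decide whether a deeper decoder with a start token can absorb a prefix exactly.

## VI. Related work

**Identifiability.** Fefferman [9] recovered deep tanh networks from the complex singularities of their output. Henry, Marchetti and Kohn [8] treat unnormalised attention, and Tran et al. [7] treat one softmax layer. The closest work is Konda's [2], which identifies LLaMA-style decoders up to the gauge used here, together with the neuron symmetries of SwiGLU. That theorem needs exact agreement on continuous inputs, leaves hard tokens unproved, and does not treat prefixes. Its hypotheses are algebraic and it needs no long-text limit, so ours does not contain it. Lin et al. [3] recover weights numerically from continuous inputs. In both works all heads appear in one first-order term at large input norm. Proposition II.4 plays that role for text, and Lemma B.1 uses their kind of expansion on a single sublayer. Carlini et al. [10] recover the unembedding from token queries.

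**Context as a weight update.** A context can be replaced by a weight patch that is recomputed for every token [11, 12]. Mazzawi et al. [13] fit a single approximate patch, and for linearised attention with added biases an exact one exists [14]. Corollary IV.1 shows that a regular softmax decoder admits no exact input-independent patch.

**Limits of prompting.** Petrov et al. [15] prove per-layer limits of prefixes, and universality at fixed input length for suitably built models [16]. Prefixes are known to reach caches that no soft prompt reaches [15, 17]. Corollary IV.2 turns this into a separation of functions.

**Long contexts.** Hahn [18] bounded the influence of one token by $O(1/n)$ in unmasked attention. Powers of the logarithm arise from iterated averaging in linearised causal models [19], and position effects of order $1/n$ are computed for a toy model in [20]. Reading attention as a map on measures is standard [21]. The torus of rotary phases appears in [22], and limits along repeated blocks in [23]. Lemma II.2 is a variant of these limits. The elimination in Lemma II.3 follows Borel [24].

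## VII. Conclusion

For almost every rotary decoder, the weights are the limit of its behaviour on long texts and the prefix is the leading correction. Both can be read from next-token probabilities, and neither can be traded exactly for the other.

## References

1. X. Li, Z. Sha, C. Yang, D. Shi. A categorical atlas of parameter-efficient fine-tuning. arXiv:2610.12728.
2. P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679.
3. X. Lin et al. Extracting parameters from deep transformers. arXiv:2612.10685.
4. X. L. Li, P. Liang. Prefix-tuning. arXiv:2101.00190.
5. B. Lester, R. Al-Rfou, N. Constant. The power of scale for parameter-efficient prompt tuning. arXiv:2104.08691.
6. J. Su et al. RoFormer. arXiv:2104.09864.
7. V.-H. Tran et al. Equivariant neural functional networks for transformers. arXiv:2410.04209.
8. N. W. Henry, G. L. Marchetti, K. Kohn. Geometry of lightning self-attention. arXiv:2408.17221.
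9. C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10 (1994).
10. N. Carlini et al. Stealing part of a production language model. arXiv:2403.06634.
11. B. Dherin et al. Learning without training. arXiv:2507.16003.
12. A. Goldwaser et al. Equivalence of context and parameter updates in modern transformer blocks. arXiv:2511.17864.
13. H. Mazzawi et al. Transmuting prompts into weights. arXiv:2510.08734.
14. B. K. Chen et al. Exact conversion of in-context learning to model weights in linearized-attention transformers. ICML 2024.
15. A. Petrov, P. Torr, A. Bibi. When do prompting and prefix-tuning work? arXiv:2310.19698.
16. A. Petrov, P. Torr, A. Bibi. Prompting a pretrained transformer can be a universal approximator. arXiv:2402.14753.
17. S. Gupta et al. ReasonCACHE. arXiv:2602.02366.
18. M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL* 8 (2020).
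19. B. D. Chowdhury. Lost in the middle at birth. Preprint, 2026.
20. M. Duerinckx, B. Geshkovski, S. Rossi. Kinetic theory for transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213.
21. M. Sander, P. Ablin, M. Blondel, G. Peyré. Sinkformers. AISTATS 2022.
22. G. Bruno et al. Scaling limits of long-context transformers. arXiv:2605.08505.
23. Z. Hu et al. Not all answers are contextually persuadable. arXiv:2610.04791.
24. É. Borel. Sur les zéros des fonctions entières. *Acta Math.* 20 (1897).
25. L. Kuipers, H. Niederreiter. *Uniform Distribution of Sequences.* Wiley, 1974.
26. B. Mityagin. The zero set of a real analytic function. arXiv:1512.07276.
27. L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85 (1994).

## Appendix A. Auxiliary results

**A.1 (Kronecker–Weyl [25, Ch. 4]).** The sequence $\zeta^t$ is equidistributed in $\mathbb T$. The characters of $\mathbb T$ are the restrictions of the monomials $z^m$, $m\in\mathbb Z^p$. The group $\mathbb T$ consists of the $z\in U(1)^p$ with $z^m=1$ whenever $\zeta^m=1$.

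**A.2 (analytic zero sets [26]).** A nonzero analytic function on a connected manifold vanishes only on a closed set of measure zero.

**A.3 (analytic cells [27, §8]).** Every set definable in the real field with exponentiation is a finite union of definable connected analytic submanifolds.

## Appendix B. Deferred proofs

The proofs follow the order of the statements, except that Theorem I.4 comes after its ingredients. We often use that weak convergence of probability measures is uniform on compact families of continuous test functions.

### Lemma II.2

Draw $w_t$ from $\mu(\zeta^t)$ independently. Apply the strong law and A.1 to a countable dense set of test functions. Almost surely $w$ follows $\mu$.

For the second claim, induct on $\ell$. The case $\ell=1$ is trivial. Taking $a=w_u$ in the hypothesis shows that the state at position $u$ is $x^\ell(w_u,\zeta^u)+o(1)$ as $u\to\infty$.

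Divide the numerator and denominator of (1) by $n$. Queries, keys and values are bounded, so the prefix and the last position contribute $O(1/n)$. Replacing the other keys and values by their limits costs the average of a null sequence. The remaining sums are empirical averages of test functions indexed by the query and the phase $\zeta^n$, which range over a compact set. They converge uniformly to the integrals in (2). The denominator is bounded below, and $B_\ell$ is Lipschitz. ∎

### Lemma II.3

By the assumption on the frequencies and A.1, $\mathbb T$ contains $z(s)=(e^{i\phi_js})_j$ for every real $s$. We have $E_\gamma(z(s))=e^{\Pi_\gamma(s)}$, where

$$\Pi_\gamma(s)=\tfrac12\sum_j\big(\gamma_je^{i\phi_js}+\bar\gamma_je^{-i\phi_js}\big).$$

More generally, for $g_1\in\mathcal E$ and $z\in\mathbb T$, the function $s\mapsto g_1(z\,z(s))$ extends to an entire function. It is bounded by $\exp(Ce^{\phi_1|\operatorname{Im}s|})$, uniformly in $z$.

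Call an entire function *slow* if it is bounded by $\exp(Ce^{\phi_1|\operatorname{Im}s|/2})$ for some $C$. For $g_1,\dots,g_r\in\mathcal E$ with $r\ge2$, share the shift equally among the factors:

$$(g_1*\dots*g_r)(z(s))=\int_{z^{(1)}\cdots z^{(r)}=1}\ \prod_{i=1}^r g_i\big(z^{(i)}z(s/r)\big).$$

Hence every member of $\mathcal S$, restricted to the curve $z(s)$, extends to a slow function. Slow functions form a vector space. It is closed under differentiation, by Cauchy's estimate, and under multiplication by *exponential sums*, the finite combinations of $e^{i\omega s}$ with $\omega$ real.

Let $\gamma\ne\eta$, and let $j$ be the first index at which they differ. Choose a real $s_0$ with $(\gamma_j-\eta_j)e^{i\phi_js_0}>0$. Along the ray $s=s_0-iy$, $y\to+\infty$,

$$\operatorname{Re}(\Pi_\gamma-\Pi_\eta)\sim\tfrac12|\gamma_j-\eta_j|\,e^{\phi_jy},$$

while a nonzero exponential sum is asymptotic to a nonzero multiple of some $e^{\omega y}$. Two facts follow.

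1. $e^{\Pi_\gamma-\Pi_\eta}$ is not a quotient of exponential sums.
2. If $\gamma_1\neq0$ and $c$ is a nonzero exponential sum, then $c\,e^{\Pi_\gamma}$ is not slow. (Take $\eta=0$.)

Now suppose $c_\gamma\ne0$, and regard all coefficients in $\sum_\eta c_\eta e^{\Pi_\eta}$ as exponential sums. If $c_\eta\ne0$ for some $\eta\ne\gamma$, apply the operator $c_\eta\frac d{ds}-(c_\eta'+c_\eta\Pi_\eta')$. It removes the term $\eta$ and keeps the form of the others. The new coefficient of $e^{\Pi_\gamma}$ vanishes only if $c_\gamma e^{\Pi_\gamma}/(c_\eta e^{\Pi_\eta})$ is constant, which fact 1 excludes.

After finitely many steps we obtain $c\,e^{\Pi_\gamma}$ with $c\ne0$. In case (a) this function is zero, which is absurd. In case (b) it is slow, so $\gamma_1=0$ by fact 2. ∎

### Proposition II.4

Dots denote derivatives at $\epsilon=0$. They exist uniformly in $z$, by differentiation under the integral in each layer. Omitting $h$, equation (2) gives

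$$\dot A(a,z)=\frac1{Z(a)}\sum_c\int E_{\gamma(a,c)}(z/z')\Big[\rho_c\,\dot v(c,z')+\big(v(c)-A(a)\big)\big(\nu_c\varphi(z')+\rho_c\,\dot\psi\big)\Big]dz',$$

where $\dot\psi$ is the derivative of the score,

$$\dot\psi=\operatorname{Re}\sum_j\big(\dot q_j(a,z)\overline{k_j(c)}+q_j(a)\overline{\dot k_j(c,z')}\big)(z/z')_j.$$

The term in $\dot q$ integrates to a constant linear map of $\dot q(a,z)$. The terms in $\dot k$ and $\dot v$ are convolutions with kernels in $\mathcal E$. Therefore

$$\dot{\tilde x}^\ell(a,\cdot)=M_a^\ell\,\dot x^\ell(a,\cdot)+\sum_c\mathcal G^\ell_{ac}*\dot x^\ell(c,\cdot)+\sum_{\ell(h)=\ell}\sum_c\nu_c\frac{O_h(v_h(c)-A_h(a))}{Z_h(a)}\,E_{\gamma_h(a,c)}*\varphi.\tag{4}$$

Here $\mathcal G^\ell_{ac}$ has entries in $\mathcal E$, and $M_a^\ell$ is the derivative of $\tilde x_a^\ell$ in $x_a^\ell$ with keys and values fixed. Also $\dot x^1=0$ and $\dot x^{\ell+1}=DB_\ell(\tilde x_a^\ell)\,\dot{\tilde x}^\ell$.

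By induction, $\dot x^\ell(a,\cdot)$ is the convolution of $\varphi$ with a kernel whose entries lie in $\mathcal E+\mathcal S$. So the kernel of the middle term of (4) lies in $\mathcal S$. Modulo $\mathcal S$, the last term is carried to the output by a product of constant matrices, and that product is $J_a^\ell$. This gives (3). The kernel is unique because $\varphi$ is arbitrary. ∎

### Proposition III.2

Conditions (R1)–(R5) consist of finitely many requirements, and (P1)–(P2) of countably many. Each says that an analytic function of $(\theta,\rho)$ is nonzero: a sum of squared minors or differences, after clearing $\det Q$ in (R1). For the non-constancy of $f_\ell$, use its values at two fixed points of the sphere where a witness differs.

It suffices to meet each requirement separately at some $(\theta,\rho)$. Then the product of the functions for (R1)–(R5) is not identically zero, so it is a nonzero function of $\theta$ for some fixed interior $\rho$, and A.2 applies. For the second claim, restrict all the functions to the family, using the $\rho$ of its regular member, and apply A.2.

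Call a decoder *bare* if all $O_h$ and $f_\ell$ vanish. Then $y_a^\ell=y_a:=N(e_a)$ in every layer, and the $y_a$ are arbitrary points of the open unit ball.

**(R1).** Only the last requirement needs comment. Taking $K_h=\overline{Q_h}$ gives $\beta^-=1$ for head $h$.

**(R2), (R3), (P1).** Take a bare decoder with $U$ injective and with the $y_a$ affinely spanning and pairwise linearly independent. Then $J_a^\ell=U\,DN(e_a)$ is injective. With $Q_h=0$ we have $A_h(a)=V_h\sum_{c'}\rho_{c'}y_{c'}$, which differs from $V_hy_c$ for suitable $\rho$ and $V_h$.

For $a\ne a'$ and $c\ne c'$, the vectors $q_h(a),q_h(a'),k_\kappa(c),k_\kappa(c')$ can be prescribed independently over all heads and groups. So distinct monomials in them are distinct functions, which gives the rest of (R2). Write $\kappa_i=\kappa(h_i)$. The two sides in (R3) are

$$q_{h_1}(a)q_{h_2}(a')\overline{k_{\kappa_1}(c)k_{\kappa_2}(c')}\qquad\text{and}\qquad q_{h_3}(a)q_{h_4}(a')\overline{k_{\kappa_4}(c)k_{\kappa_3}(c')}.$$

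They are the same monomial only in the permitted case. The same freedom, for queries and values, gives (P1).

**(R4), when $\tau_a\neq\tau_{a'}$ for two tokens.** Take a bare decoder with distinct $Q_h$, such that the stack $Q_\tau$ is invertible for every list $\tau$. Choose a small $\xi$ for which $y_a=Q_{\tau_a}^{-1}\xi$ and $y_{a'}=Q_{\tau_{a'}}^{-1}\xi$ differ. Give all groups one key map that separates these two points. Choose $d-1$ further $y_c$ so that their query parts complete $\xi$ to a real basis. Projection to the query part maps the span onto a space of dimension $d$ and has a nonzero kernel. So the span has dimension greater than $d$.

**(R4), when all lists equal one list $\tau$ that is not a layer.** For some $i$, the list has heads in layers $\le i$ and in layers $>i$. Take a bare decoder with $Q_\tau$ invertible, and then set $f_i=\eta f$ with $f\ne0$. As functions of the embedding, the early heads read $N$ and the late heads read $N\circ B_i$. For small $\eta\ne0$, the $d$ real query coordinates span a $d$-dimensional space $\mathcal W$ of functions.

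Suppose $\mathcal W$ contained the coordinates of both $N$ and $N\circ B_i$. Then $N\circ B_i=TN$ for a matrix $T$. Going to infinity along rays gives $T=I$, so $B_i=\mathrm{id}$ and $f=0$, a contradiction. Hence some key coordinate can be chosen outside $\mathcal W$. These $d+1$ independent functions give $d+1$ independent vectors at suitable embeddings.

**(R5).** Fix $a$. Take a bare decoder with $y_a\ne0$. Give all groups one surjective value map $V$ and the key map $y\mapsto(y_1,0,\dots,0)$. Let $Q_hy_a=(t_h,0,\dots,0)$ with distinct $t_h>0$. The coordinate $z_1$ is uniform on the circle, so $\int E_{\gamma_h(a,c)}=I_0(t_hy_{c,1})$, with $I_0$ the modified Bessel function. At the profile concentrated at $a$, the derivative of $A_h(a)$ towards the token $c$ is

$$\frac{I_0(t_hy_{c,1})}{I_0(t_hy_{a,1})}\,V(y_c-y_a).$$

As functions of $y_c$, the coordinates of these vectors, over all heads of all layers, are linearly independent. Indeed, a relation extends analytically to $\mathbb R^d$. Along a generic ray from $y_a$, the factors $I_0(t_hy_{c,1})$ grow at different exponential rates, so the part of each head vanishes separately.

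Given any $2d+1$ or fewer of these coordinates, we can therefore choose the other embeddings to make their differentials independent. This uses $|\mathcal V|-1\ge2d+1$. Independence persists at a nearby interior $\rho$. Apply this to all coordinates of layers $\ell-1$ and $\ell$ and to one coordinate of layer $\ell+1$, omitting layers that do not exist.

Now set the joined output map of these layers to $\eta I$. Write $A^j$ for the stacked head outputs of layer $j$ in the bare decoder. For $i\ge\ell+2$,

$$(dx_a^\ell,\ do_a^\ell,\ dx_a^i)=\eta\,\big(dA^{\ell-1},\ dA^\ell,\ dA^{\ell-1}+dA^\ell+dA^{\ell+1}\big)+O(\eta^2),$$

where missing layers contribute zero. The first two components have this expansion for every $\ell\le L$. For small $\eta\neq0$ the ranks are as required.

**(P2).** Start from a bare decoder with $y_b\ne0$. In layer $\ell$ choose one head per group, the given ones in case (i). Give them output maps with jointly independent columns, and make the coordinates of their $\gamma_h$ positive. Expanding $E_{\gamma_h}=\prod_j\exp(\gamma_{h,j}(z_j+\bar z_j)/2)$ shows that all its Fourier coefficients are positive. So the chosen heads have $c_h\ne0$ in all three cases. Since $DN$ is invertible, it remains to choose $V^{\ell+1}$ injective on one subspace of dimension $2pG$. ∎

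### Theorem III.3

We first treat one feed-forward sublayer.

**Lemma B.1.** *Let $f,f'$ be analytic, with $f$ not constant on the unit sphere. Put $B=\mathrm{id}+f\circ N$ and $B'=\mathrm{id}+f'\circ N$. Let $S,T\in\mathrm{GL}_d$ and $u\in\mathbb R^d$. Suppose*

$$N(B'(Sx+u))=TN(B(x))$$

*on a nonempty open set. Then $S=T\in\mathrm O(d)$, $u=0$ and $f'=SfS^{-1}$.*

*Proof.* By analyticity the identity holds on $\mathbb R^d$. Put $x=t\xi$ with $|\xi|=1$ and let $t\to\infty$. Both $B$ and $B'$ differ from the identity by bounded maps, so $S\xi/|S\xi|=T\xi$. Hence $T$ is orthogonal and commutes with $N$, and $B'(Sx+u)=TB(x)$. Dividing by $t$ gives $S=T$.

After conjugating by $S$ we may assume $S=I$, so that $u+f'(N(x+u))=f(N(x))$. Now

$$N(t\xi+u)=\xi+t^{-1}\big(u-\langle u,\xi\rangle\xi\big)+O(t^{-2}),\qquad N(t\xi)=\xi+O(t^{-2}).$$

The constant terms give $f=f'+u$ on the sphere. The terms in $t^{-1}$ give $Df'(\xi)(u-\langle u,\xi\rangle\xi)=0$. If $u\ne0$, then $f'$ is constant along every meridian ending at $u/|u|$. So $f'$ and $f$ are constant on the sphere, a contradiction. Thus $u=0$, and $f'=f$ on the ball and hence everywhere. ∎

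Primes now mark the quantities of $\theta'$. The profile $\rho$ ranges over a small ball in the simplex on which (R1)–(R5) hold.

**Step 1: matching exponents.** The two decoders have the same kernel $\mathcal K$. Take $\nu=\mathbf 1_c-\mathbf 1_{c'}$ with $c\ne c'$. For $\theta$, formula (3) has $2LH$ terms. By (R1) and (R2), their exponents are distinct with nonzero first coordinates, and their amplitudes are nonzero. By Lemma II.3(b), each of these exponents occurs for $\theta'$ with the same total amplitude. Since $\theta'$ also has only $2LH$ terms, the terms match bijectively.

So $\gamma'_h(a,c)$ is an exponent of $\theta$ that belongs to $c$ or to $c'$. Replacing $c'$ by a third token shows that it belongs to $c$. Hence there are permutations $\tau_{a,c}$ of all the heads with

$$\gamma_h'(a,c)=\gamma_{\tau_{a,c}h}(a,c),\qquad W'_h(a,c)=W_{\tau_{a,c}h}(a,c).$$

By continuity and distinctness they do not depend on $\rho$.

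**Step 2: heads.** Since $\gamma'_h$ is a product of a query and a key,

$$\gamma'_h(a,c)\gamma'_h(a',c')=\gamma'_h(a,c')\gamma'_h(a',c).$$

By (R3), $\tau_{a,c}=\tau_a$ does not depend on $c$, and the group $\kappa$ of $\tau_ah$ does not depend on $a$. Thus $q'_h(a)\overline{k'_h(c)}=q_{\tau_ah}(a)\overline{k_\kappa(c)}$ for all $a,c$, and no coordinate vanishes. So there is $\lambda_h(\rho)\in(\mathbb C^\times)^p$ with

$$q_h'(a)=\lambda_h\,q_{\tau_ah}(a),\qquad k'_h(a)=\bar\lambda_h^{-1}\,k_{\tau_ah}(a)\qquad\text{for all }a.$$

**Step 3: layers.** Fix a layer $i$ of $\theta'$. By Step 2, the vectors $\big(q_{\tau_ah}(a),k_{\tau_ah}(a)\big)_{\ell(h)=i}$ are the images of the $y_a'^{\,i}$ under one real-linear map. Their span has dimension at most $d$. By (R4), the restriction of $\tau_a$ to layer $i$ is independent of $a$, and its image is a layer $\sigma(i)$ of $\theta$. So $\sigma$ is a permutation. From now on we index each head of $\theta'$ by its partner.

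Let $\Lambda$ be the diagonal map formed by the $\lambda_h$ of layer $i$. Then $Q'y'_a=\Lambda Qy_a$ and $K'y_a'=\bar\Lambda^{-1}Ky_a$. The $y_a$ span $\mathbb R^d$, so $Q'$ is invertible, and

$$y_a'^{\,i}=T_i\,y_a^{\sigma(i)},\qquad T_i=Q'^{-1}\Lambda Q,\qquad K'Q'^{-1}=\bar\Lambda^{-1}KQ^{-1}\Lambda^{-1}.$$

Compare the antilinear parts of the diagonal entries in the last identity. This gives $\beta'^-=\beta^-/\bar\lambda^2$ for each diagonal entry $\lambda$ of $\Lambda$. Since $\beta^-\ne0$, the square $\lambda^2$ is independent of $\rho$. By continuity, so are $\Lambda$ and $T_i$.

At the output, $U'y_a'^{\,L+1}=Uy_a^{L+1}$. The map $U$ is injective because $J_a^L$ is, and the $y_a^{L+1}$ span. So $U'$ is injective with the same image. Hence $U=U'T_{L+1}$ and $y_a'^{\,L+1}=T_{L+1}y_a^{L+1}$ for an invertible $T_{L+1}$. Put $\sigma(L+1)=L+1$.

**Step 4: attention outputs.** Partners have equal exponents, hence equal $Z_h(a)$ and equal attention weights. Subtract the identities $W'_h=W_h$ for two tokens $c$, and use affine spanning. At one fixed $(a,\rho)$ this gives

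$$J_a'^{\,i}\,O_h'V_h'T_i=J_a^{\sigma(i)}O_hV_h$$

for every head of the layer. By (R1), the images of the right sides together span the image of $J_a^{\sigma(i)}$, which has dimension $d$. So $J_a'^{\,i}$ is injective with that image, and $J_a^{\sigma(i)}=J_a'^{\,i}S_i$ with $S_i$ invertible. Therefore

$$O'_hV_h'T_i=S_iO_hV_h.\tag{5}$$

This is an identity between constant matrices. It gives $o_a'^{\,i}=S_i\,o_a^{\sigma(i)}$ for all $a$ and $\rho$.

**Step 5: order.** In $\theta'$ we have $y_a'^{\,i+1}=N\big(B_i'(N^{-1}(y_a'^{\,i})+o_a'^{\,i})\big)$. By Steps 3 and 4, $x_a^{\sigma(i+1)}$ is therefore a smooth function of $(x_a^{\sigma(i)},o_a^{\sigma(i)})$ as $\rho$ varies. By (R5), $\sigma(i+1)\le\sigma(i)+1$. Descending from $\sigma(L+1)=L+1$ gives $\sigma(i)\ge i$ for all $i$. So $\sigma$ is the identity.

**Step 6: feed-forward maps.** Fix $a$ and $\ell\le L$. We have

$$N\big(B'_\ell(x_a'^{\,\ell}+S_\ell o_a^\ell)\big)=T_{\ell+1}N\big(B_\ell(x_a^\ell+o_a^\ell)\big).$$

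By (R5), we can vary $\rho$ so that $x_a^\ell$ keeps its value at the centre of the ball while $o_a^\ell$ fills an open set. Then $x_a'^{\,\ell}=N^{-1}(T_\ell N(x_a^\ell))$ is fixed too. Apply Lemma B.1 with $x=x_a^\ell+o_a^\ell$ and $u=x_a'^{\,\ell}-S_\ell x_a^\ell$. It gives

$$S_\ell=T_{\ell+1}\in\mathrm O(d),\qquad f'_\ell=S_\ell f_\ell S_\ell^{-1},\qquad x_a'^{\,\ell}=S_\ell x_a^\ell .$$

The last identity holds at the centre for every $a$. So $T_\ell y_a^\ell=S_\ell y_a^\ell$ for every $a$, and $T_\ell=S_\ell$. Thus all $S_\ell$ and $T_\ell$ equal one orthogonal matrix.

**Step 7: the gauge.** Apply the inverse of this matrix to $\theta'$. Then $e'_a=e_a$, $f'_\ell=f_\ell$, $U'=U$, $Q'_h=\lambda_hQ_h$ and $K_h'=\bar\lambda_h^{-1}K_h$. By (5), $O'_hV'_h=O_hV_h$. This matrix has rank $2p$, so $V_h'=C_hV_h$ and $O'_h=O_hC_h^{-1}$ with $C_h\in\mathrm{GL}_{2p}$.

If two heads share a group in $\theta'$, their value maps in $\theta$ have the same kernel. Since $V^\ell$ is onto, they share a group in $\theta$. They then have the same $C_h$ and the same $\lambda_h$. Groups have equal sizes, so the matching of heads carries groups to groups. Hence $\theta'$ is gauge equivalent to $\theta$. ∎

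### Theorem III.4

Primes now mark the run with prefix $P'$.

**Upper bound.** Consider one layer, and let $\epsilon_u$ be the distance between the two incoming states at position $u$. Put

$$\eta_t=\epsilon_t+\frac1t\Big(1+\sum_{u\le t}\epsilon_u\Big).$$

Every exponential in (1) lies between two positive constants and is Lipschitz in the states, uniformly in the text. So the two denominators are of order $t$ and differ by $O(t\eta_t)$. The attention weights $\alpha_{tu}$ on text positions therefore satisfy

$$\alpha_{tu}=O(1/t),\qquad |\alpha_{tu}-\alpha'_{tu}|=O\big((\epsilon_u+\eta_t)/t\big),\tag{6}$$

and each prefix has total weight $O(1/t)$. Hence the outgoing states differ by $O(\eta_t)$.

In layer $\ell$ we have $\epsilon_u=0$. By induction, the states leaving layer $\ell+r$ differ by $O(\log^r(2t)/t)$. Take $r=L-\ell$.

**The first layer that differs.** For the groups of layer $\ell$ put

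$$\omega_\kappa(k)=s_\kappa(k)-s'_\kappa(k)-\big(\#_\kappa(k)-\#'_\kappa(k)\big)v_\kappa .$$

The value $v_\kappa$ depends on $b$, and by (P1) we can choose $b$ so that some $\omega_\kappa(k)\ne0$. On the text $bbb\cdots$, the states of both runs converge to those of the one-token text, by Lemma II.2.

In layer $\ell$, the sums over $u$ in (1) are the same in both runs. The one in the denominator is $t(Z_h+o(1))$, and their ratio tends to $v_h$. Hence

$$A_{h,t}-A'_{h,t}=\frac1{tZ_h}\sum_k\omega_{\kappa(h)}(k)\,E_{q_h\bar k}(\zeta^t)+o(1/t).$$

So the stacked values of the next layer, or the logits if $\ell=L$, differ by $(g_\ell(\zeta^t)+o(1))/t$, where

$$g_\ell=\mathsf L_\ell\sum_{\ell(h)=\ell}\frac{O_h}{Z_h}\sum_k\omega_{\kappa(h)}(k)\,E_{q_h\bar k}.$$

We claim that $g_\ell\ne0$. Consider the finitely many pairs $(h,k)$ with $\omega_{\kappa(h)}(k)\ne0$. If all have $k=0$, then $g_\ell$ is a nonzero constant by (P2)(ii).

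Otherwise choose $j$ such that some of them has $k_j\neq0$. Take a pair that maximises $|q_{h,j}k_j|$, and put $\gamma=q_h\bar k$. Every pair with exponent $\gamma$ is also a maximiser. By (P1), its head is then the unique head of its group with largest $|q_{h,j}|$, and its key is determined by that head. By (P2)(i), the coefficient of $E_\gamma$ in $g_\ell$ is nonzero. Lemma II.3(a) proves the claim.

**The later layers.** Let $i=\ell+r+1\le L$. Suppose the stacked values of layer $i$ differ at position $u$ by

$$\frac{\log^ru}{r!\,u}\big(g_{i-1}(\zeta^u)+o(1)\big),$$

with $g_{i-1}$ continuous and nonzero. For a head $h$ of this layer,

$$A_{h,t}-A'_{h,t}=\sum_{u\le t}\alpha_{tu}(v_{h,u}-v'_{h,u})+\sum_{u\le t}(\alpha_{tu}-\alpha'_{tu})(v'_{h,u}-v_h)+O(1/t).$$

Here $\epsilon_u=O(\log^r(2u)/u)$, $\eta_t=O(\log^{r+1}(2t)/t)$ and $v'_{h,u}\to v_h$. By (6), the second sum is $o(\log^{r+1}t/t)$.

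In the first sum, $t\alpha_{tu}=E_{\gamma_h}(\zeta^{t-u})/Z_h+o(1)$ as $u\to\infty$, uniformly in $t\ge u$. For continuous $\varphi$,

$$\sum_{u\le t}\frac{\log^ru}{r!\,u}\,\varphi(\zeta^u)=\frac{\log^{r+1}t}{(r+1)!}\Big(\int\varphi\,dz+o(1)\Big).$$

Indeed, for a nontrivial character the sum is bounded, by Dirichlet's test, and characters span a dense subspace. Apply this to the compact family $z'\mapsto E_{\gamma_h}(z/z')\,g_{i-1,\kappa(h)}(z')$, $z\in\mathbb T$. The skip connection adds only $O(\log^rt/t)$. So the values of the next layer, or the logits, differ by

$$\frac{\log^{r+1}t}{(r+1)!\,t}\big(g_i(\zeta^t)+o(1)\big),\qquad g_i=\mathsf L_i\sum_{\ell(h)=i}\frac{O_h}{Z_h}\,\big(E_{\gamma_h}*g_{i-1,\kappa(h)}\big).$$

At each character $\chi$, the coefficient $\widehat{g_i}(\chi)$ is the image of $\widehat{g_{i-1}}(\chi)$ under the injective map of (P2)(iii). Hence $g_i\ne0$. Take $g=g_L$. ∎

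### Theorem I.4

Part (c) is immediate from (1). Part (b) follows from Theorem III.4, since $\zeta^n$ returns infinitely often to every nonempty open subset of $\mathbb T$.

For (a), Theorem III.3 gives a profile $\mu$, a token $a$, a nonempty open set $\Omega\subseteq\mathbb T$ and $D_*>0$ with

$$|F_\theta^\infty(a,z;\mu)-F^\infty_{\theta'}(a,z;\mu)|\ge D_*\qquad(z\in\Omega).$$

None of these depends on the prefixes. Finitely many translates $\zeta^r\Omega$, $0\le r\le r_0$, cover $\mathbb T$. Let $w$ follow $\mu$, and fix a token $b$. For large $n$, choose $r\le r_0$ with $\zeta^{n-r}\in\Omega$ and feed the text $b^r\,w_1\cdots w_{n-r-1}\,a$.

After shifting positions by $r$, the initial block only replaces $(P,P')$ by one of $r_0+1$ pairs of prefixes. Lemma II.2 then gives $D_n\ge D_*-o(1)$. ∎

### Corollaries IV.1 and IV.2

Equality of functions forces case (c) of Theorem I.4. Gauge transformations and agreement both preserve the number of pairs in a layer. A start token or template adds equally many pairs on both sides. This proves IV.1(a), and IV.1(b) follows from Theorem I.4(a).

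The first claim of IV.2 is Theorem III.4. The keys of a cache have norm at most $\|K_\kappa\|$, so a prefix with a larger key agrees with no cache.

Almost every prefix with $m$ pairs per group has distinct keys. If it agrees with a cache, the prompt has length $m$ and the prefix is a reordering of that cache. Such prefixes lie in finitely many smooth images of $\mathbb R^{md}$, inside a space of dimension $4pGLm$. These images are null when $md<4pGLm$, that is, when $H<2GL$. ∎

### Proposition IV.3

Fix an interior $\rho$, a text that follows it, and a last token $a$. Treat the prompt vectors $\xi_1,\dots,\xi_m$ as extra tokens of frequency zero. The proof of Lemma II.2 applies with sums over all $u\le n$. It shows that the states at text positions tend to $x^\ell_{w_t}$, uniformly in $t\le n$, and those at prompt positions to $x^\ell_{\xi_i}$. So the cache of the prompt tends to the prefix $P(\rho)$ with pairs $(k_\kappa(\xi_i)\zeta^{i-m},v_\kappa(\xi_i))$.

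Compare a run with a prefix $P$ to the run with none. By induction on $\ell$, the states at position $t$ differ by $(\Gamma^\ell(w_t,\zeta^t)+o(1))/n$, uniformly in $t$, with $\Gamma^1=0$. For the inductive step, divide the numerator and denominator of (1) by $n$. Expand to first order in the state differences and the prefix terms, which are all $O(1/n)$, and pass to the limit in the sums. This gives the recursion (4) for $\Gamma$, with its last term replaced by

$$\sum_{\ell(h)=\ell}\ \sum_{(k,v)\in P_{\kappa(h)}}\frac{O_h(v-A_h(a))}{Z_h(a)}\,E_{q_h(a)\bar k}.$$

As in Proposition II.4, the logits then differ by $(g_P(\zeta^n)+o(1))/n$, where

$$g_P\equiv\sum_h\sum_{(k,v)\in P_{\kappa(h)}}\frac{J_a^{\ell(h)}O_h(v-A_h(a))}{Z_h(a)}\,E_{q_h(a)\bar k}\pmod{\mathcal S}.$$

The same computation gives $g_{P(\rho)}$ for the soft prompt. If prefix and prompt compute the same function, then $g_P=g_{P(\rho)}$ for every interior $\rho$.

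**A prefix that is no prompt.** Assume (R1) and (R2) at $\rho$. Give each group one pair, with $v\ne A_h(a)$ for its heads. Choose the keys so that the exponents $q_h(a)\bar k$ are distinct and their first coordinates exceed every $|q_{h,1}(a)|\,\|K_h\|$ in modulus. No cache produces such an exponent, so Lemma II.3(b) gives $g_P\ne g_{P(\rho)}$.

**A prompt that is no prefix.** Fix a head $h$ of layer 2. Besides (R1) and (R2), impose three analytic requirements on $(\theta,\xi,\rho)$:

1. the exponents of $P(\rho)$ are distinct, with nonzero first coordinates;
2. $v_h(\xi_1)\ne A_h(a)$;
3. for every head $h'$, the ratio $q_{h,1}(a)\overline{k_{h,1}(\xi_1)}/q_{h',1}(a)$ has nonzero differential in $\rho$.

The first two are met by bare decoders, as for (R2). For the third, take $\xi_1=e_a$ and all $f_\ell=0$. Take layer 1 as in the witness for (R5), and set $O=0$ above it. Then $y^2_{\xi_1}$ fills an open set as $\rho$ varies, and the queries do not depend on $K_h$. If the ratio were constant for every $K_h$, the quotient of any two coordinates of $y^2_{\xi_1}$ would be constant, which is false.

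So for almost every $(\theta,\xi)$ all the requirements hold on a ball of profiles. Suppose a prefix $P$ reproduces the prompt. By Lemma II.3(b), at each $\rho$ in the ball the exponent of $(h,\xi_1)$ equals $q_{h'}(a)\bar k$ for some head $h'$ and some key $k$ of $P$. The ball is then covered by finitely many level sets of the ratios in requirement 3, contradicting A.2. Fubini's theorem gives the statement. ∎

### Corollary IV.4

(a) If the adapted decoder computes the same function as a decoder with all $f'_\ell\in\mathcal F$, Theorem I.4 gives $\tilde f_\ell=R^{-1}f'_\ell R\in\mathcal F$. The converse is trivial.

(b) Let $\theta\in\operatorname{Im}M$ be regular, and let $\theta'\in\operatorname{Im}M'$ compute the same function. They differ by a gauge transformation that fixes the embeddings, all $O_h$ and all $K_\kappa$.

The embeddings span $\mathbb R^d$, so $R=I$. The $O_h$ of a layer are injective with independent images, so the permutation and the matrices $C$ are trivial. No coordinate of $K_\kappa$ is zero, so $\lambda=1$. Hence $\theta=\theta'$. By Proposition III.2, the regular points are dense in $\operatorname{Im}M$. ∎

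### Corollary IV.5

There are finitely many patterns of prefix lengths, so fix one. For each text $w$, the function $|F_{\theta,P}(w)-F_{\theta',P'}(w)|^2$ of $(\theta,P,\theta',P')$ is analytic, and definable in the real field with exponentiation.

We claim that on any definable set, finitely many of these functions have the same common zeros as all of them. Induct on the dimension of the set. By A.3 we may assume that it is a connected analytic manifold. Either all the functions vanish on it, or by A.2 one of them has a zero set of smaller dimension, to which the induction applies.

Apply the claim to the whole parameter space, and let $n_0$ be the greatest length of a text that is used. ∎
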